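\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{informalthm}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Breakdown Beyond One Half: The Optimal Divergence for Location Estimation under $L^p$-Bounded Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
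\maketitle

\begin{abstract}
The breakdown theory of minimum generalized alpha-beta (GAB) divergence estimators assumes that the contaminating density is bounded in $L^p$, and it stops at the contamination level $1/2$. We determine how far any estimator can go under such a bound, for location families on $\R^d$ with density $g\in L^p$. If the bound is $C$, the best breakdown point is $\max\{1/2,\norm{g}_p/(\norm{g}_p+C)\}$. Below this level, the best exponential rate for the probability of breakdown is given exactly by a Hellinger distance. When $g$ is continuous and vanishes at infinity, and at least half of the distribution is contamination, this rate is attained by an explicit Bregman divergence that needs no smoothing. Its generator depends on the model and on the contamination bounds through one scale constant, and it is essentially the only optimal generator. No smoothing-free GAB estimator ($\beta=1$) attains the rate. For a normal mean with a majority of outliers, the best of them falls short by a factor exponential in $d$, and we find the sharp exponential order of the sample size at which such a majority can first be tolerated.
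\end{abstract}

\section{Introduction}\label{sec:intro}

How much contamination can an estimator tolerate, and which criterion should it minimize in order to tolerate it? For arbitrary contamination and equivariant estimators, the answer to the first question is at most one half \citep{donoho1983,davies2005}. With a majority of arbitrary outliers, one must settle for a list of candidates \citep{charikar2017}. Recent work on the behavior near this limit includes \citet{peng2026}.

The breakdown theory of minimum divergence estimators uses a narrower model. Following \citet{roy2023}, \citet{roy2026} study the generalized alpha-beta (GAB) divergences of \citet{roy2025} under their Assumption (BP4), which bounds the contaminating densities in an $L^p$-norm. Under further assumptions of asymptotic singularity, they obtain lower bounds on the breakdown point, and then look for the best divergence within the GAB class. Their definition caps the breakdown point at $1/2$. However, an $L^p$ bound restricts how closely the outliers can imitate the model, so the usual reason for this cap no longer applies. It is then natural to ask what the true limit is, and whether the best divergence belongs to the GAB class at all.

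It has long been known that widely scattered outliers can be tolerated even when they form a majority. This underlies methods in computer vision \citep{stewart1995} and a recent quantile-based procedure \citep{qdm2026}. It is also related to the small bias of the $\gamma$-divergence under heavy contamination \citep{fujisawa2008}, and to the dependence of the breakdown point of redescending M-estimators on the configuration of the data \citep{huber1984}. We are not aware of an optimality theory over all estimators for the $L^p$-bounded model. This paper provides one for location families.

Many estimators share the same breakdown point, so this number cannot single out a divergence. We therefore measure how fast the probability of breakdown decays with the sample size. An informal version of the main results follows; precise statements are given in Theorems~\ref{thm:exponent} and~\ref{thm:divergence}.

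\begin{informalthm}
Let $g$ be a continuous density on $\R^d$ that vanishes at infinity, and let $1<p<\infty$. Suppose that $X_1,\dots,X_n$ are drawn from $(1-\epsilon)g(\cdot-\theta)+\epsilon k$, where $\norm{k}_p\le C$ and $1/2\le\epsilon<\norm{g}_p/(\norm{g}_p+C)$. Over all estimators, the smallest worst-case probability of an arbitrarily large error decays at the exponential rate $(1-\Ecal)^n$, where
\[
\Ecal=\min_{h\ge0,\ \norm{h}_p\le\epsilon C}\int\Big(\sqrt{(1-\epsilon)g}-\sqrt h\Big)^2 .
\]
For a suitable $\lambda>0$, this rate is attained by maximizing
\[
\sum_{i=1}^n\log\Big\{1+z\big(\lambda\, g^{p-1}(X_i-\theta)\big)\Big\},
\]
where $z$ is the inverse of $x\mapsto x(1+x)^{2p-2}$. It is not attained by any minimum GAB divergence estimator with $\beta=1$.
\end{informalthm}

The optimal criterion behaves like the density power divergence (DPD) of \citet{basu1998} where the model density is small, and like the log-likelihood where it is large. Its advantage can be substantial. Consider a normal mean with $p=2$ and a fixed majority of outliers, in the regime of Theorem~\ref{thm:normal}. The optimal exponent is $e^{-(0.096\ldots)d+o(d)}$, whereas the best exponent among GAB estimators with $\beta=1$ is $e^{-(0.346\ldots)d+o(d)}$.

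Our method builds on robust testing. The use of a least favorable pair, and its conversion into a location estimator, go back to \citet{huber1965,huber1968}; \citet{kassam1981} treats bounded densities. Tests between convex sets based on a Hellinger-closest pair are due to Le Cam and \citet{birge1984}, and \citet{goldenshluger2015} give a version close to the one used here. The contributions of this paper are the solution of the estimation problem by one additive criterion, the form and uniqueness of that criterion, and the size of its advantage over the GAB class.

Section~\ref{sec:prelims} describes the estimators and the contamination model. Section~\ref{sec:bp} bounds the probability of breakdown, and Section~\ref{sec:opt} contains the optimality results. Section~\ref{sec:normal} treats the normal model. All proofs are in the Appendix.

\textbf{Notation.} Integrals are taken over $\R^d$ with respect to Lebesgue measure. We fix $p\in(1,\infty)$ and write $p'=p/(p-1)$. For a function $f$, we put $f_\theta=f(\cdot-\theta)$. The class of continuous functions vanishing at infinity is $C_0$. The Euclidean norm is $|\cdot|$, and $x\wedge y=\min\{x,y\}$. A chi-square variable with $d$ degrees of freedom is denoted by $V_d$.

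\section{Preliminaries}\label{sec:prelims}

\subsection{Minimum Divergence Estimation in Location Families}

Let $g\in L^p$ be a known density, and consider the model $\{g_\theta:\theta\in\R^d\}$. For a nonnegative, nonzero function $\chi\in C_0$, called a \emph{score}, let $T^\chi_n$ be any measurable maximizer of
\begin{equation}\label{eq:L}
L(\theta)=\sum_{i=1}^n\chi(X_i-\theta).
\end{equation}

The GAB divergence has hyperparameters $\alpha,\beta$ and a strictly increasing generating function $\psi$. For $\beta=1$ it can be estimated without smoothing, and the estimator minimizes
\[
\frac1{\alpha+1}\,\psi\Big(\int g_\theta^{\alpha+1}\Big)-\frac1\alpha\,\psi\Big(\frac1n\sum_{i=1}^n g_\theta^\alpha(X_i)\Big),\qquad\alpha>0;
\]
see \citet[Eq.~(2.6)]{roy2026}. The first term is free of $\theta$. Hence, for $g\in C_0$ and every $\psi$, this estimator is $T^\chi$ with $\chi=g^\alpha$, which is also the minimum DPD estimator. We denote it by $T^{(\alpha)}$.

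More generally, let $b$ be continuous and nondecreasing with $b(0)=0$, and let $B(y)=\int_0^yb$. The Bregman divergence between a data density $f$ and the model is
\[
d_B(f,g_\theta)=\int\{B(f)-B(g_\theta)-b(g_\theta)(f-g_\theta)\}.
\]
It depends on $\theta$ only through $\int b(g_\theta)f$. The associated estimator is therefore $T^\chi$ with $\chi=b\circ g$.

\subsection{The Contamination Model and the Breakdown Exponent}

Fix $\epsilon\in(0,1)$ and $C\in(0,\infty)$. The observations are i.i.d.\ with density $(1-\epsilon)g_\theta+\epsilon k$, where $k$ is any density with $\norm{k}_p\le C$. No singularity between $k$ and the model is assumed, and $p$ need not equal $\alpha+\beta$. For a sequence of estimators $T=(T_n)$, which may depend on $g,p,\epsilon$ and $C$, put
\[
\pi_n(T,M)=\sup_{\theta,k}\prob\big(|T_n-\theta|>M\big),\qquad
\Gamma(T)=\lim_{M\to\infty}\liminf_{n\to\infty}\Big\{-\frac1n\log\pi_n(T,M)\Big\}.
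\]
We call $\Gamma(T)$ the \emph{breakdown exponent} of $T$, and write $\Gamma^*=\sup_T\Gamma(T)$.

The following abbreviations are used throughout:
\[
w=1-\epsilon,\qquad t=wg,\qquad c=\epsilon C,\qquad s=c/\norm{t}_p .
\]
Thus $t$ is the clean part of the data density, and $s$ compares the norm of the contamination with that of $t$. Two quantities govern the analysis. With $\Hcal=\{h\ge0:\int h\le\epsilon,\ \norm{h}_p\le c\}$ and a measurable $\zeta\ge0$, they are
\begin{equation}\label{eq:ED}
\Ecal=\inf_{h\in\Hcal}\int(\sqrt t-\sqrt h)^2,\qquad
D(\zeta)=\int\frac{t\zeta}{1+\zeta}-\sup_{h\in\Hcal}\int h\zeta .
\end{equation}
Since $t/(1+\zeta)+h(1+\zeta)\ge2\sqrt{th}$, we always have
\begin{equation}\label{eq:weak}
D(\zeta)\le\Ecal\le w<1 .
\end{equation}

\section{Breakdown Analysis}\label{sec:bp}

\subsection{A Lower Bound for All Estimators}

The contamination can contain a distant cluster that resembles the clean part as closely as the norm bound allows. This gives a bound valid at every sample size.

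\begin{proposition}\label{prop:lower}
For every estimator, every $n$ and every $M<\infty$,
\[
\pi_n(T,M)\ge\frac12(1-\Ecal)^n\exp\Big\{-\sqrt{2n\Ecal/(1-\Ecal)}\Big\}.
\]
\end{proposition}

\subsection{Bounds for a Given Score}

The next result gives a guarantee that is uniform over the contamination.

\begin{proposition}\label{prop:upper}
Let $\chi$ be a score, $\zeta=e^{\chi/2}-1$ and $D=D(\zeta)$. Given $\eta>0$, choose $r>0$, $\delta\in(0,1]$ and $M$ such that
\begin{enumerate}[(i)]
\item $\chi(x)\le\eta$ for $|x|>r$;
\item $|\chi(x)-\chi(x')|\le\eta$ for $|x-x'|\le\delta$;
\item $\int t\zeta_\theta\le\eta$ for $|\theta|\ge M-1$.
\end{enumerate}
Then
\begin{equation}\label{eq:upper}
\pi_n(T^\chi,M)\le e^{n\eta/2}\Big\{(1-D)^n+n\,(1+2r/\delta)^d\,e^{\norm{\chi}_\infty/2}(1-D+\eta)^{n-1}\Big\}.
\end{equation}
Such choices exist for every $\eta$, and so $\Gamma(T^\chi)\ge-\log(1-D)$.
\end{proposition}

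For powers of the density, possibly truncated from above, $D$ has a simple lower bound.

\begin{corollary}\label{cor:power}
Let $g\in C_0$, and let $\tau>0$ be such that $s_\tau=c/\norm{t\wedge\tau}_p<1$. The score $\chi=\log(1/s_\tau)\{(t\wedge\tau)/\tau\}^{p-1}$ satisfies
\begin{equation}\label{eq:power}
D(e^{\chi/2}-1)\ge\tau^{1-p}\norm{t\wedge\tau}_p^p\,(1-\sqrt{s_\tau})^2 .
\end{equation}
In particular, if $s<1$, then
\begin{equation}\label{eq:dpd}
\Gamma(T^{(p-1)})\ge w\,(1-\sqrt s)^2\,\norm{g}_p^p/\norm{g}_\infty^{p-1}>0 .
\end{equation}
\end{corollary}

The condition $s<1$ is the same as $\epsilon<\norm{g}_p/(\norm{g}_p+C)$. This ratio, capped at $1/2$, appears in \citet[Section~5.2]{roy2026} as a lower bound for the logarithmic generating function. Corollary~\ref{cor:power} shows that neither the cap nor the singularity assumptions are needed in the present setting.

To show that a particular score is not optimal, we exhibit an empirical distribution that misleads it and compute how unlikely that distribution is.

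\begin{proposition}\label{prop:attack}
Let $\chi$ be a score and $h\in\Hcal$. Let $q_0,q_1\ge0$ be functions and $q_2\ge0$ a number with $\int q_0+\int q_1+q_2=1$. If $\sup_\theta\int q_0\chi_\theta<\int q_1\chi$, then
\begin{equation}\label{eq:attack}
\Gamma(T^\chi)\le\int q_0\log\frac{q_0}{t}+\int q_1\log\frac{q_1}{h}+q_2\log\frac{q_2}{\epsilon-\int h}.
\end{equation}
\end{proposition}

\section{Optimality}\label{sec:opt}

\subsection{The Optimal Exponent}

The bounds of Propositions~\ref{prop:lower} and~\ref{prop:upper} meet.

\begin{theorem}\label{thm:exponent}
For every density $g\in L^p(\R^d)$, every $\epsilon\in(0,1)$ and every $C\in(0,\infty)$,
\[
\Gamma^*=\sup_\chi\Gamma(T^\chi)=-\log(1-\Ecal).
\]
This exponent is positive if and only if
\begin{equation}\label{eq:bp}
\epsilon<\max\Big\{\frac12,\ \frac{\norm{g}_p}{\norm{g}_p+C}\Big\}.
\end{equation}
If \eqref{eq:bp} fails, then $\pi_n(T,M)\ge1/2$ for all $T$, $n$ and $M$.
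\end{theorem}

Thus the right-hand side of \eqref{eq:bp} is the best possible breakdown point. For $\epsilon<1/2$, the Cauchy--Schwarz inequality gives $1-\Ecal\le2\sqrt{\epsilon(1-\epsilon)}$, with equality when $C\ge\norm{g}_p$. In one dimension this is the familiar rate of the median under arbitrary contamination. For $\epsilon\ge1/2$, positivity of the exponent is due entirely to the norm bound.

\subsection{The Optimal Divergence}

Let $z:[0,\infty)\to[0,\infty)$ be the inverse of $x\mapsto x(1+x)^{2p-2}$. For $\lambda>0$, define
\begin{equation}\label{eq:blambda}
b_\lambda(y)=2\log\{1+z(\lambda y^{p-1})\}.
\end{equation}
As $y\to0$, we have $b_\lambda(y)\sim2\lambda y^{p-1}$, and as $y\to\infty$, we have $b_\lambda(y)\sim\frac{2p-2}{2p-1}\log y$. For $p=3/2$, the generator is elementary:
\[
b_\lambda(y)=2\log\frac{1+\sqrt{1+4\lambda\sqrt y}}{2}.
\]

\begin{theorem}\label{thm:divergence}
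Let $g\in C_0$, $\epsilon\ge1/2$ and $s<1$. There is a unique $\lambda>0$ with
\begin{equation}\label{eq:lambda}
\big\Vert g\,e^{-b_\lambda(g)}\big\Vert_p=s\norm{g}_p .
\end{equation}
For this $\lambda$, the following hold.
\begin{enumerate}[(a)]
\item The infimum defining $\Ecal$ is attained at $h=t\,e^{-b_\lambda(g)}$. The minimum Bregman divergence estimator $T^*=T^{b_\lambda\circ g}$ satisfies $\Gamma(T^*)=\Gamma^*$.
\item Let $b$ be a nonzero, continuous, nondecreasing function on $[0,\norm{g}_\infty]$ with $b(0)=0$. If $b$ is not a multiple of $b_\lambda$ on this interval, then $\Gamma(T^{b\circ g})<\Gamma^*$.
\end{enumerate}
\end{theorem}

The shape of the optimal generator depends only on $p$. The model, the dimension, $\epsilon$ and $C$ enter only through $\lambda$. The theorem also determines the position of the GAB class.

\begin{corollary}\label{cor:gab}
Under the assumptions of Theorem~\ref{thm:divergence}, $\Gamma(T^{(\alpha)})<\Gamma^*$ for every $\alpha>0$. On the other hand, if $g$ and $\epsilon$ are fixed and $C$ increases so that $s\uparrow1$, then $\Gamma(T^{(p-1)})/\Gamma^*\to1$.
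\end{corollary}

The DPD with $\alpha=p-1$ is therefore the limit of the optimal divergence at the breakdown boundary, and it is strictly suboptimal inside that boundary.

\begin{remark}[Unknown scale]
The clean density enters Proposition~\ref{prop:upper} only through $\int t\zeta/(1+\zeta)$ and condition (iii). Hence the guarantee for $T^*$ holds uniformly over all clean densities that put at least as much mass as $g$ on each set $\{g>y\}$. If these sets are star-shaped about the origin, this includes $\sigma^{-d}g(\cdot/\sigma)$ for all $\sigma\le1$.
\end{remark}

\begin{remark}[Full efficiency]\label{rem:eff}
Apply the proof of Proposition~\ref{prop:upper} to uncontaminated data, with $\int g\zeta/(1+\zeta)>0$ in place of $D$. It gives an $M_0$ such that $|T_n^*-\theta|\le M_0$ with probability tending to one. Now take any consistent estimator, such as an efficient maximum likelihood estimator. Report it when it lies within $M_0+1$ of $T_n^*$, and report $T_n^*$ otherwise. The result has exponent $\Gamma^*$, and at the model it equals the chosen estimator with probability tending to one. Optimal robustness in the present sense thus requires no loss of asymptotic efficiency.
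\end{remark}

\section{The Normal Location Model}\label{sec:normal}

In this section $g$ is the $N(0,I_d)$ density. We first show that, even without the modification in Remark~\ref{rem:eff}, the optimal divergence is more efficient than the DPD with $\alpha=p-1$.

\begin{proposition}\label{prop:eff}
At the uncontaminated normal model, the asymptotic efficiency of $T^{b_\lambda\circ g}$ is strictly increasing in $\lambda$. It tends to $1$ as $\lambda\to\infty$. As $\lambda\to0$, it tends to $\{(2p-1)/p^2\}^{1+d/2}$, which is the efficiency of $T^{(p-1)}$.
\end{proposition}

We next let the dimension grow. Put
\[
I_p=\tfrac12\big(\log p-1+1/p\big)>0 .
\]

\begin{theorem}\label{thm:normal}
Fix $p\in(1,\infty)$, $\epsilon\in(1/2,1)$ and $s\in(0,1)$, so that $C=s(1-\epsilon)\norm{g}_p/\epsilon$. Let $d\to\infty$.
\begin{enumerate}[(a)]
\item The optimal exponent is $\Gamma^*=\exp\{-I_pd+o(d)\}$.
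\item The best GAB exponent with $\beta=1$ is $\sup_{\alpha>0}\Gamma(T^{(\alpha)})=\exp\{-\frac12d\log p+o(d)\}$.
\item Let $n=n(d)$. If $\limsup d^{-1}\log n<I_p$, then $\pi_n(T,M)\ge1/2-o(1)$, uniformly over all estimators and all $M$. If $\liminf d^{-1}\log n>I_p$, there are estimators $T$ and a constant $K$ such that $\pi_n(T,K\sqrt d)\to0$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that the two exponents differ by the factor $\exp\{\frac12(1-1/p)d+o(d)\}$; see Table~\ref{tab:rates}. Part (c) shows that the breakdown point in \eqref{eq:bp}, although free of the dimension when $C/\norm{g}_p$ is fixed, takes effect above $1/2$ only at exponentially large sample sizes.

The reason is that $\norm{g}_p$ is determined by the region $|x|^2\approx d/p$, whose probability is about $e^{-I_pd}$. A decoy can omit this region and remain undetected until the sample reaches it. The same truncation underlies the smooth R\'enyi entropy of \citet{renner2004}. A pure power of the density has an additional weakness: it gives so much weight to the center that a fraction of about $p^{-d/2}$ of the observations, placed there, outweighs all the clean data.

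\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
$p$ & $3/2$ & $2$ & $3$ & $4$\\
\midrule
Optimal divergence & $0.036$ & $0.097$ & $0.216$ & $0.318$\\
Best GAB divergence with $\beta=1$ & $0.203$ & $0.347$ & $0.549$ & $0.693$\\
\bottomrule
\end{tabular}
\caption{The limit of $-d^{-1}\log\Gamma$ in the setting of Theorem~\ref{thm:normal}, to three decimals. Smaller values are better.}
\label{tab:rates}
\end{table}

\section{Conclusion}

For location families under an $L^p$ bound on the contamination, we have found the best breakdown point and the best breakdown exponent over all estimators. For $g\in C_0$ and contamination levels from one half up to the breakdown point, the optimal Bregman divergence is explicit and differs from every smoothing-free GAB divergence. Several questions remain. Our strict comparison does not cover the kernel-smoothed GAB estimators with $\beta\ne1$, although Theorem~\ref{thm:exponent} bounds their exponents too. The constant $\lambda$ requires knowledge of $s$, and we do not know whether one estimator can be optimal for all $s$. Finally, we have not determined the optimal exponent for a fixed error radius $M$, or for general parametric families.

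\appendix
\section{Proofs of the Results}

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $h\in\Hcal$ with $\norm{h}_p<c$, and put $m=\epsilon-\int h$. Let $u$ be the uniform density on a ball so large that $\norm{h}_p+m\norm{u}_p\le c$. For $|\vartheta|>2M$, consider
\[
P_0=t+h_\vartheta+mu,\qquad P_1=h+t_\vartheta+mu .
\]
These are admissible data densities with parameters $0$ and $\vartheta$, respectively. An error of at most $M$ identifies the parameter, so $2\pi_n(T,M)$ is at least the smallest sum of error probabilities for testing $P_0^n$ against $P_1^n$.

Testing can only become easier if each observation is labelled by the summand, first, second or third, from which it came. Let $\tilde P_0,\tilde P_1$ be the labelled densities. Their affinity is
\[
\rho=\int\sqrt{\tilde P_0\tilde P_1}=2\int\sqrt{th}+m=1-\int(\sqrt t-\sqrt h)^2 .
\]
If $\rho>0$, put $Q=\sqrt{\tilde P_0\tilde P_1}/\rho$ and $\Lambda=\log(\tilde P_0/\tilde P_1)$. Under $Q$, the variable $\Lambda$ is symmetric, because the first two labels contribute opposite values with equal weights. The inequality $\sqrt{xy}\,|\log(x/y)|\le|x-y|$, applied to $x=\sqrt t$ and $y=\sqrt h$, gives
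\[
\E_Q\Lambda^2=\frac2\rho\int\sqrt{th}\,\log^2\frac th\le\frac{8(1-\rho)}{\rho}.
\]
By Jensen's inequality,
\[
2\pi_n(T,M)\ge\int\tilde P_0^n\wedge\tilde P_1^n
=\rho^n\,\E_{Q^n}\exp\Big\{-\frac12\Big|\sum_{i=1}^n\Lambda_i\Big|\Big\}
\ge\rho^n\exp\Big\{-\sqrt{2n(1-\rho)/\rho}\Big\}.
\]
Any member of $\Hcal$ can be multiplied by a constant slightly below one, so the restriction $\norm{h}_p<c$ does not change the infimum $\Ecal$. Letting $\rho\to1-\Ecal$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

By translation, take the true parameter to be $0$. The data density is $t+h$ for some $h\in\Hcal$. Then
\begin{equation}\label{eq:m0}
\E\frac1{1+\zeta(X)}\le1-\int\frac{t\zeta}{1+\zeta}\le1-D .
\end{equation}
The class $\Hcal$ is translation invariant. Hence, for $|\theta|\ge M-1$,
\begin{equation}\label{eq:mtheta}
\E\,e^{\{\chi_\theta(X)-\chi(X)\}/2}
=\E\frac{1+\zeta_\theta(X)}{1+\zeta(X)}
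\le1-\int\frac{t\zeta}{1+\zeta}+\int h\zeta_\theta+\int t\zeta_\theta
\le1-D+\eta .
\end{equation}

Write $T=T^\chi_n$, and suppose that $|T|>M$. If no observation lies within $r$ of $T$, then $L(0)\le L(T)\le n\eta$. By Markov's inequality and \eqref{eq:m0}, this has probability at most $e^{n\eta/2}(1-D)^n$.

Otherwise, $|T-X_j|\le r$ for some $j$. Fix a $\delta$-net of the ball of radius $r$ with at most $(1+2r/\delta)^d$ points. For some $v$ in the net, the point $\theta=X_j+v$ lies within $\delta$ of $T$. It satisfies
\[
|\theta|\ge M-1,\qquad L(\theta)\ge L(T)-n\eta\ge L(0)-n\eta .
\]
For fixed $j$ and $v$, condition on $X_j$. The $j$-th term of $L(\theta)-L(0)$ is at most $\norm{\chi}_\infty$, and the other terms are i.i.d. By Markov's inequality and \eqref{eq:mtheta}, the displayed event has probability at most
\[
e^{n\eta/2}e^{\norm{\chi}_\infty/2}(1-D+\eta)^{n-1}.
\]
Summing over $j$ and $v$ proves \eqref{eq:upper}.

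Conditions (i)--(iii) can be met because $\chi,\zeta\in C_0$ and $t$ is integrable. Thus $\Gamma(T^\chi)\ge-\log(1-D+\eta)-\eta/2$ for every $\eta>0$. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

Put $\varphi=\{(t\wedge\tau)/\tau\}^{p-1}\in[0,1]$, $\kappa=s_\tau^{-1/2}$ and $A=\tau^{1-p}\norm{t\wedge\tau}_p^p$. Then $\zeta=e^{\chi/2}-1=\kappa^\varphi-1$. Convexity of the exponential function gives
\[
\zeta\le(\kappa-1)\varphi,\qquad\frac{\zeta}{1+\zeta}=1-\kappa^{-\varphi}\ge(1-\kappa^{-1})\varphi .
\]
We have $\int t\varphi\ge A$. By H\"older's inequality, $\int h\varphi\le c\norm{\varphi}_{p'}=s_\tau A$ for $h\in\Hcal$. Therefore
\[
D(\zeta)\ge A\{1-\kappa^{-1}-(\kappa-1)s_\tau\}=A(1-\sqrt{s_\tau})^2 .
\]
For $\tau=\norm{t}_\infty$, the score is a positive multiple of $g^{p-1}$, and so defines $T^{(p-1)}$. Proposition~\ref{prop:upper} and $-\log(1-D)\ge D$ give \eqref{eq:dpd}. \qed

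\subsection{Proof of Proposition~\ref{prop:attack}}

Assume that the right-hand side of \eqref{eq:attack} is finite. Replacing $h$ by $(1-\eta)h$ increases it by at most $-\log(1-\eta)$, so we may also assume $\norm{h}_p<c$. Fix $M$. With $u$ uniform on a large ball, set
\[
P=t+h_\vartheta+\Big(\epsilon-\int h\Big)u,\qquad Q=q_0+(q_1)_\vartheta+q_2u .
\]
For a sufficiently large ball, $P$ is an admissible data density with parameter $0$. Since $\chi\in C_0$, the contributions of $(q_1)_\vartheta$ and $u$ to $\int Q\chi_\theta$ tend to zero, uniformly over $|\theta|\le M$, as $|\vartheta|$ and the ball grow. We may therefore arrange that
\[
\sup_{|\theta|\le M}\int Q\chi_\theta<\int Q\chi_\vartheta .
\]
The score is bounded and uniformly continuous, so the law of large numbers holds uniformly over $|\theta|\le M$. Consequently, the event $A_n=\{L(\vartheta)>\sup_{|\theta|\le M}L(\theta)\}$ satisfies $Q^n(A_n)\to1$. On this event, $|T_n^\chi|>M$.

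The data processing inequality gives
\[
n\,\mathrm{KL}(Q\Vert P)\ge Q^n(A_n)\log\frac1{P^n(A_n)}-\log2 .
\]
Hence $\limsup_n-n^{-1}\log\pi_n(T^\chi,M)\le\mathrm{KL}(Q\Vert P)$. By the log-sum inequality, $\mathrm{KL}(Q\Vert P)$ is at most the right-hand side of \eqref{eq:attack}. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

Proposition~\ref{prop:lower} gives $\Gamma^*\le-\log(1-\Ecal)$, and also the last assertion when $\Ecal=0$. Hellinger convergence implies $L^1$ convergence, and $\Hcal$ is closed in $L^1$ by Fatou's lemma. Thus $\Ecal=0$ if and only if $t\in\Hcal$, that is, $w\le\epsilon$ and $w\norm{g}_p\le\epsilon C$. This is the negation of \eqref{eq:bp}. By Proposition~\ref{prop:upper}, it remains to show that $D(\zeta)$ comes arbitrarily close to $\Ecal>0$ for continuous, compactly supported $\zeta\ge0$.

\smallskip\noindent\textbf{Step 1: duality.}
We use the Lagrange multiplier theorem \citep[Section~8.3]{luenberger1969}. For a convex program with finite value and finitely many convex inequality constraints that can all be satisfied strictly, it provides nonnegative multipliers for which the infimum of the Lagrangian equals that value. Here the domain consists of the nonnegative $h\in L^1\cap L^p$, and $h=0$ is strictly feasible. So there are $\mu,\nu\ge0$ with
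\begin{equation}\label{eq:lagr}
\Ecal=\inf_h\Big\{\int(\sqrt t-\sqrt h)^2+\mu\Big(\int h-\epsilon\Big)+\frac\nu p\Big(\int h^p-c^p\Big)\Big\}.
\end{equation}
Pointwise minimization shows that the infimum is attained at the function $h\le t$ determined by
\[
\sqrt t=(1+\zeta)\sqrt h,\qquad\zeta=\mu+\nu h^{p-1}.
\]
The first of these relations implies
\begin{equation}\label{eq:identity}
\frac{t\zeta}{1+\zeta}=(\sqrt t-\sqrt h)^2+h\zeta .
\end{equation}
For $\tilde h\in\Hcal$, Young's inequality gives $\int\tilde h\zeta\le\mu\epsilon+\nu c^p/p+(\nu/p')\int h^p$. Subtracting this bound from the integral of \eqref{eq:identity}, and comparing with \eqref{eq:lagr}, yields $D(\zeta)\ge\Ecal$.

\smallskip\noindent\textbf{Step 2: approximation.}
Let $\zeta^{(j)}=(\zeta\wedge j)\ind{\{|x|\le j\}}$. The supremum in \eqref{eq:ED} is no larger for $\zeta^{(j)}$ than for $\zeta$, and the first term converges by monotone convergence. Hence $\liminf_jD(\zeta^{(j)})\ge\Ecal$. On the nonnegative functions in $L^{p'}$, H\"older's inequality gives
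\[
|D(\zeta_1)-D(\zeta_2)|\le(\norm{t}_p+c)\norm{\zeta_1-\zeta_2}_{p'} .
\]
Each $\zeta^{(j)}$ can be approximated in $L^{p'}$ by nonnegative continuous functions with compact support. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:divergence}}

By dominated convergence, the left-hand side of \eqref{eq:lambda} decreases continuously and strictly from $\norm{g}_p$ to $0$ as $\lambda$ increases. So $\lambda$ exists and is unique. Put
\[
\zeta=z(\lambda g^{p-1}),\qquad\chi^*=b_\lambda\circ g=2\log(1+\zeta),\qquad h=t/(1+\zeta)^2 .
\]

\noindent\textbf{Part (a).}
We have $\norm{h}_p=c$ and $\int h<w\le\epsilon$, so $h\in\Hcal$. The definition of $z$ gives $\zeta=\lambda(h/w)^{p-1}$. By H\"older's inequality and its equality case, $\sup_{\tilde h\in\Hcal}\int\tilde h\zeta=\int h\zeta$. Identity \eqref{eq:identity} holds for this pair, and hence
\[
D(\zeta)=\int(\sqrt t-\sqrt h)^2\ge\Ecal .
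\]
Equality follows from \eqref{eq:weak}. Since $\chi^*\in C_0$, Proposition~\ref{prop:upper} and Theorem~\ref{thm:exponent} give $\Gamma(T^*)=\Gamma^*$.

\smallskip\noindent\textbf{Part (b).}
Write $\chi=b\circ g$, $f=\sqrt{th}=t/(1+\zeta)$ and $\rho=1-\Ecal=2\int f+\epsilon-\int h$. For $v\in C_c^1((0,\norm{g}_\infty))$, consider the linear functionals
\[
v\mapsto\int f\,v(g)\,\chi,\qquad v\mapsto\int f\,v(g)\,\chi^* .
\]
Since $g\in C_0$, every open subinterval of $(0,\norm{g}_\infty)$ has a nonempty open preimage under $g$. As $b$ and $b_\lambda$ are continuous and linearly independent, so are the two functionals. We can thus choose $v$ with
\begin{equation}\label{eq:signs}
\int f\,v(g)\,\chi<0<\int f\,v(g)\,\chi^* .
\end{equation}
For small $\eta>0$, set
\[
q_0=\frac{f\{1+\eta v(g)\}}\rho,\qquad q_1=\frac{f\{1-\eta v(g)\}}\rho,\qquad q_2=\frac{\epsilon-\int h}\rho .
\]
These are nonnegative and have total mass one.

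Logarithmic differentiation of $z(1+z)^{2p-2}=\lambda y^{p-1}$ gives
\begin{equation}\label{eq:dz}
\frac{d\log z}{d\log y}=\frac{(p-1)(1+z)}{1+(2p-1)z}.
\end{equation}
It follows that $y\mapsto y/\{1+z(\lambda y^{p-1})\}$ has a positive continuous derivative. For small $\eta$, therefore, $q_0$ is a nondecreasing function of $g$. The superlevel sets of $q_0$ and $\chi$ are then nested, and translating one of two nested sets cannot increase the volume of their intersection. Integrating over the levels and using \eqref{eq:signs}, we obtain
\[
\sup_\theta\int q_0\chi_\theta=\int q_0\chi<\int q_1\chi .
\]
Proposition~\ref{prop:attack} applies. Since $\log(f/t)=-\chi^*/2$ and $\log(f/h)=\chi^*/2$, it gives
\[
\Gamma(T^\chi)\le-\log\rho-\frac\eta\rho\int f\,v(g)\,\chi^*+O(\eta^2).
\]
By \eqref{eq:signs}, the right-hand side is less than $\Gamma^*=-\log\rho$ for small $\eta$. \qed

\subsection{Proof of Corollary~\ref{cor:gab}}

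We have $b_\lambda(y)\sim2\lambda y^{p-1}$ as $y\to0$, whereas $b_\lambda(y)<2\lambda y^{p-1}$ for all $y>0$. So $b_\lambda$ is not a multiple of a power on any interval $[0,y_0]$. The first assertion follows from Theorem~\ref{thm:divergence}(b).

For the second, keep the notation of the preceding proof. Put $\ell=\lambda w^{1-p}$, $\varphi=t^{p-1}$, $A_1=\int t^p$ and $A_2=\int t^{2p-1}$. As $s\uparrow1$, we have $\ell\to0$ and $\zeta=\ell\varphi\{1+O(\ell)\}$ uniformly. Equation \eqref{eq:lambda} becomes $s^pA_1=A_1-2p\ell A_2+O(\ell^2)$. Hence
\[
(1-s)A_1=2\ell A_2+O(\ell^2),\qquad\Ecal=\int h\zeta^2=\ell^2A_2+O(\ell^3).
\]
The score $2\ell\varphi$ defines $T^{(p-1)}$. Using $c=sA_1^{1/p}$, $\int\varphi^{p'}=A_1$ and $\int\varphi^{p'+1}=A_2$, we get
\begin{align*}
D(e^{\ell\varphi}-1)&\ge\int t(1-e^{-\ell\varphi})-c\norm{e^{\ell\varphi}-1}_{p'}\\
&=\ell(1-s)A_1-\tfrac12(1+s)\ell^2A_2+O(\ell^3)=\ell^2A_2+O(\ell^3).
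\end{align*}
Proposition~\ref{prop:upper} and Theorem~\ref{thm:exponent} finish the proof. \qed

\subsection{Proof of Proposition~\ref{prop:eff}}

The score and $g$ are both strictly decreasing in $|x|$. The population criterion therefore has its unique maximum at the true parameter, and the uniform law of large numbers gives consistency. The estimating function is $W_\lambda(g(x))\,x$, where, by \eqref{eq:dz},
\[
W_\lambda(y)=yb_\lambda'(y)=\frac{2(p-1)z}{1+(2p-1)z},\qquad z=z(\lambda y^{p-1}).
\]
This estimating function is smooth, with bounded first and second derivatives. Standard M-estimation theory \citep[Theorem~5.41]{vdv1998} and integration by parts show that the asymptotic covariance is $I_d/e_\lambda$, where
\[
e_\lambda=\frac{\{\E W_\lambda(Y)\}^2}{\E W_\lambda^2(Y)} .
\]
Here $Y=g(\tilde X)$, and $\tilde X$ has density $|x|^2g(x)/d$. Again by \eqref{eq:dz},
\[
\frac{d\log W_\lambda}{d\log y}=\frac{(p-1)(1+z)}{\{1+(2p-1)z\}^2},
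\]
which is positive and strictly decreasing in $z$.

Let $\lambda_1<\lambda_2$, and let $U_j=W_{\lambda_j}/\E W_{\lambda_j}(Y)$. Both $U_j$ are increasing, and $U_1/U_2$ is strictly increasing. So $U_1-U_2$ changes sign exactly once, from negative to positive, at some $y_0$. Since it has mean zero,
\[
\E(U_1^2-U_2^2)=\E\big[(U_1-U_2)\{U_1+U_2-U_1(y_0)-U_2(y_0)\}\big]>0 .
\]
Thus $e_{\lambda_1}<e_{\lambda_2}$. Finally, $W_\lambda$ converges boundedly to a positive constant as $\lambda\to\infty$, and $W_\lambda(y)/\lambda$ converges boundedly to $2(p-1)y^{p-1}$ as $\lambda\to0$. Gaussian integration gives the stated limits. \qed

\subsection{Proof of Theorem~\ref{thm:normal}}

We use repeatedly that the density proportional to $g^\gamma$ is $N(0,I_d/\gamma)$, and that $V_d/d\to1$ in probability.

\smallskip\noindent\textbf{Part (a).}
For $a\in(1/p,1)$, take $h=t\ind{\{|x|^2\ge ad\}}$. Then $\norm{h}_p^p/\norm{t}_p^p=\prob(V_d\ge pad)\to0$, so $h\in\Hcal$ for large $d$. The Chernoff bound gives
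\[
\Ecal\le\prob(V_d<ad)\le\exp\{-d(a-1-\log a)/2\}.
\]
Letting $a\downarrow1/p$ shows that $\Ecal\le\exp\{-I_pd+o(d)\}$.

Conversely, let $a\in(0,1/p)$, and let $\tau$ be the value of $t$ at $|x|^2=ad$. Then $\norm{t\wedge\tau}_p^p/\norm{t}_p^p\ge\prob(V_d\ge pad)\to1$, so $s_\tau\to s$. The right-hand side of \eqref{eq:power} is
\begin{equation}\label{eq:D0}
D_0=\{w(1-\sqrt s)^2+o(1)\}\,p^{-d/2}e^{(p-1)ad/2}.
\end{equation}
By \eqref{eq:weak}, $\Ecal\ge D_0$. Letting $a\uparrow1/p$ gives $\Ecal\ge\exp\{-I_pd+o(d)\}$. Theorem~\ref{thm:exponent} now proves (a).

\smallskip\noindent\textbf{Part (b).}
The lower bound follows from \eqref{eq:dpd}, because $\norm{g}_p^p/\norm{g}_\infty^{p-1}=p^{-d/2}$. For the upper bound, fix $\alpha_0\in(0,p-1)$. Normalize the score as $\chi(x)=e^{-\alpha|x|^2/2}$, so that
\[
\sup_\theta\int t\chi_\theta=\int t\chi=w(1+\alpha)^{-d/2}.
\]

Suppose first that $\alpha\le\alpha_0$. Choose $a$ with $1/p<a<1/(1+\alpha_0)$, and put $h=\epsilon g\ind{\{|x|^2\ge ad\}}$. As in (a), $h\in\Hcal$ for large $d$. Moreover,
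\[
\frac{\int h\chi}{\int t\chi}\ge\frac\epsilon w\,\prob\{V_d\ge(1+\alpha_0)ad\}\longrightarrow\frac\epsilon w>1 .
\]
Apply Proposition~\ref{prop:attack} with $q_0=t$, $q_1=h$ and $q_2=\epsilon-\int h$. For large $d$, it gives $\Gamma(T^{(\alpha)})=0$ for all $\alpha\le\alpha_0$.

Suppose next that $\alpha\ge\alpha_0$. Let $u$ be the uniform density on the centered ball of radius $\alpha^{-1/2}$, whose volume $\omega$ is at least $(2/\sqrt{d\alpha})^d$. Put
\[
\xi=2w(1+\alpha)^{-d/2},\qquad m=\xi\wedge(c\,\omega^{1/p'}),\qquad h=mu .
\]
For large $d$, uniformly in $\alpha$, we have $\xi<\epsilon$ and $h\in\Hcal$. Choose
\[
q_0=\frac{1-\xi}{1-m}\,t,\qquad q_1=\xi u,\qquad q_2=\frac{1-\xi}{1-m}(\epsilon-m).
\]
These have total mass one, and $\int q_1\chi\ge\xi e^{-1/2}>\int t\chi\ge\sup_\theta\int q_0\chi_\theta$. Proposition~\ref{prop:attack} yields
\[
\Gamma(T^{(\alpha)})\le\xi\log\frac\xi m+(1-\xi)\log\frac{1-\xi}{1-m}\le\xi\log\frac1m .
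\]
Since $c=e^{-O(d)}$, we have $\log(1/m)\le K_0d\{\log d+\log(1+\alpha)\}$, with $K_0$ depending only on $p,\epsilon,s$. The function $xe^{-x}$ decreases for $x\ge1$, and so
\[
\sup_{\alpha\ge\alpha_0}\Gamma(T^{(\alpha)})\le(1+\alpha_0)^{-d/2}e^{o(d)} .
\]
Letting $\alpha_0\uparrow p-1$ proves (b).

\smallskip\noindent\textbf{Part (c).}
If $\limsup d^{-1}\log n<I_p$, then $n\Ecal\to0$ by (a), and Proposition~\ref{prop:lower} applies.

If $\liminf d^{-1}\log n>I_p$, choose $a<1/p$ in \eqref{eq:D0} so close to $1/p$ that $nD_0$ grows at least exponentially in $d$. The score of Corollary~\ref{cor:power} is then
\[
\chi(x)=\log(1/s_\tau)\min\big\{1,\ e^{-(p-1)(|x|^2-ad)/2}\big\}.
\]
It is bounded by a constant and has Lipschitz constant $O(\sqrt d)$. Apply Proposition~\ref{prop:upper} with $\eta=D_0/4=e^{-O(d)}$. The Gaussian tails of $\chi$ and $g$ allow the choices $r=O(\sqrt d)$, $\delta=e^{-O(d)}$ and $M=K\sqrt d$ for a constant $K$. Since $D\ge D_0$, inequality \eqref{eq:upper} gives
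\[
\pi_n(T^\chi,K\sqrt d)\le n\exp\{O(d^2)-5nD_0/8\}.
\]
This tends to zero, because $\log n=\log(nD_0)+O(d)$. \qed

\end{document}
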